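\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Remark}[Proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\Box$\bigskip}

\title{The smoothing effect of entropic regularization on barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian inputs, entropic regularization of a Wasserstein barycenter acts much like a Gaussian convolution. For general inputs the regularized barycenter need not be a Gaussian convolution, and regularization can even reduce its variance. We prove that it nevertheless satisfies the sharp inequalities of Young and Nelson, with the constants of Gaussian convolution. It also satisfies a sharp entropy power inequality, whose equality case is the fixed point equation of Gaussian barycenters, and a data processing inequality relative to every log-concave law.
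\end{abstract}

\section{Introduction.}

Wasserstein barycenters \cite{AC} are a standard way of averaging probability distributions. In practice they are usually computed after entropic regularization \cite{CD,BCCNP}. Given probabilities $P_1,\dots,P_k$ on $\R^d$ and weights $\lambda_i>0$ with sum one, the regularized barycenter is the law $Q$ that minimizes
\begin{equation}\label{bar}
\sum_{i=1}^k\lambda_i\min_{\pi\in\Pi(P_i,Q)}\Big[\int|x-y|^2d\pi-\varepsilon h(\pi)\Big].
\end{equation}
Here $\Pi(P_i,Q)$ is the set of couplings and $h$ is the differential entropy. The result is visibly blurred, and a statistician who uses it needs to know by how much.

Del Barrio and Loubes \cite{dBL} answered this in two cases. For $k=1$ the minimizer is $P_1*N(0,\frac\varepsilon2I_d)$. For $P_i=N(m_i,\Sigma_i)$ it is Gaussian, and its covariance is the positive definite solution of
\begin{equation}\label{matrix}
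\Sigma=\sum_{i=1}^k\lambda_i\Big(\Sigma^{1/2}\Sigma_i\Sigma^{1/2}+(\tfrac\varepsilon4)^2I_d\Big)^{1/2}+\tfrac\varepsilon4I_d .
\end{equation}
Related formulas were found independently in \cite{JCG,JMPC,MGM}. The conclusion drawn in \cite{dBL} is that regularization behaves like Gaussian smoothing and adds variance. Our aim is to find in what sense this is true for arbitrary inputs, when the barycenter is a nonlinear function of the $P_i$ with no closed form.

Let us recall what is known. For $\varepsilon=0$, displacement convexity bounds the entropy and the $L^r$ norms of the barycenter in terms of those of the inputs \cite{McCann,AC,KP}; see \cite{HL} for recent developments. There is no gain of integrability in that case. Carlier, Eichinger and Kroshnin \cite{CEK} prove a maximum principle and moment and regularity bounds for a different problem, in which the entropy of $Q$ is penalized and the plans are not. For a family of problems that includes \eqref{bar}, on a compact domain, Chizat \cite{Chizat} proves smoothness and stability, with constants that deteriorate as $\varepsilon\to0$. Convexity of the entropy is known along Schr\"odinger bridges \cite{Conforti,Ripani}, but these differ from the minimizers of \eqref{bar} even for $k=2$. We know of no earlier result that gives the sharp gain in entropy or integrability produced by \eqref{bar} for general inputs.

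We obtain the following results. The inequalities hold for all $d$, $k$ and $\varepsilon>0$, with no smoothness, convexity or support assumption on the inputs.
\begin{itemize}
\item Consider any $L^r\to L^s$ inequality, $1\le r\le s\le\infty$, for convolution with $N(0,\frac\varepsilon2I_d)$, whose weights are exponentials of quadratic polynomials, convex on the input side. It holds for the barycenter \emph{with the same constant} (Theorem \ref{main}). This covers the sharp Young inequality for the Gaussian kernel and Nelson's hypercontractivity.
\item The proof rests on an extension of Gaussian hypercontractivity to kernels that contain an arbitrary Schr\"odinger potential (Theorem \ref{key}).
\item If variances are replaced by entropy powers, the scalar form of \eqref{matrix} becomes an inequality valid for all inputs, and its extremizers are Gaussian (Theorem \ref{EPI}).
\item For every log-concave $G$, the barycenter is at least as close to $G*N(0,\frac\varepsilon2I_d)$ as the inputs are, on average, to $G$. This holds in every R\'enyi divergence of order at least one (Theorem \ref{DPI}).
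\item The literal reading of the Gaussian picture is false. The barycenter need not be a Gaussian convolution, and its variance can be smaller than that of the Wasserstein barycenter by any prescribed amount (Proposition \ref{limits}).
\end{itemize}

\section{Regularized optimal transport.}

Throughout, $\tau=\varepsilon/2$ and $\gamma$ is the density of $N(0,\tau I_d)$. We write $r'$ for the conjugate exponent of $r$, $\|\cdot\|_r$ for the norm of $L^r(\R^d)$ and $K$ for relative entropy. For a symmetric matrix $A$ we set $A[v]=v^TAv$ and $\Delta_A=\Tr(A\nabla^2)$. The entropy power of a law with finite second moment is
$$\cN(P)=\tfrac1{2\pi e}\,e^{2h(P)/d},$$
with $\cN(P)=0$ if $P$ has no density. Thus $N(m,\sigma I_d)$ has entropy power $\sigma$.

Let $R_P(dx,dy)=P(dx)\gamma(x-y)dy$. If $h(P)$ is finite and $\pi$ has first marginal $P$ and finite second moment, then
\begin{equation}\label{KL}
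\int|x-y|^2d\pi-\varepsilon h(\pi)=\varepsilon K(\pi|R_P)-\varepsilon h(P)-\tfrac{d\varepsilon}2\log(2\pi\tau).
\end{equation}
We therefore work with $K(\pi|R_P)$, which also makes sense for discrete $P$.

Let $\cB$ be the space of continuous functions on $\R^d$ of at most quadratic growth. For $b\in\cB$ put $Sb=\log(e^b*\gamma)\in(-\infty,\infty]$. The optimal plans that we shall meet have the form
\begin{equation}\label{plan}
\pi_{P,b}(dx,dy)=e^{b(y)-Sb(x)}\gamma(x-y)P(dx)dy,
\end{equation}
with $Sb<\infty$ $P$-a.e. The second marginal has density $e^b\cdot\big((e^{-Sb}P)*\gamma\big)$. This density satisfies no $L^s$ bound, $s>1$, that is uniform in $b$, because $e^b$ can concentrate it near a point. Our first result says that the bounds for convolution are restored, with no loss, if the outer factor $e^b$ is replaced by $e^{Mb}$ for a suitable \emph{linear} operator $M$.

The bounds in question are
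\begin{equation}\label{heat}
\|e^U(f*\gamma)\|_s\le C\,\|e^Vf\|_r\qquad\text{for all }f\ge0,
\end{equation}
where $U$ and $V$ are polynomials of degree at most two and $V$ is convex. We denote by $\Theta$ the $2d\times2d$ Hessian matrix of
$$\Lambda(x,y)=\tfrac1{2\tau}|x-y|^2+V(x)-U(y).$$
The best constant in \eqref{heat} is determined by Gaussian functions, by a theorem of Lieb \cite{Lieb}. The proof below recovers this fact when $b=0$. It uses a mixed-norm flow of the type employed by Janson \cite{Janson} for complex hypercontractivity. The new element is a second interpolation, from $Sb$ to $Mb$, that runs along the same flow.

\begin{Theorem}\label{key}
Assume that $1<r\le s<\infty$, that $\Theta$ is positive definite and that \eqref{heat} holds. There are an affine map $\ell$ and a centered Gaussian vector $W$, depending only on $r,s,U,V,\tau$, such that the operator $Mb(y)=\E\,b(\ell(y)+W)$ satisfies
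$$\big\|e^{U+Mb}\big((fe^{-Sb})*\gamma\big)\big\|_s\le C\,\|e^Vf\|_r$$
for all $f\ge0$ and all $b\in\cB$.
\end{Theorem}

\begin{pf}
\emph{Step 1: a Gaussian pair.} For a positive definite $2d\times2d$ matrix $R$, with diagonal blocks $R_1,R_2$ and off-diagonal blocks $R_{12},R_{21}$, consider
$$\log\frac{\det R}{\det R_1\det R_2}+\frac1{r'}\log\det R_1+\frac1s\log\det R_2-\Tr(\Theta R).$$
The first term is nonpositive. Hence, on a superlevel set, $\Tr R$ is bounded above, $\det R_1$ and $\det R_2$ are bounded away from zero, and so is $\det R$. A maximizer therefore exists. It satisfies
\begin{equation}\label{stat}
R^{-1}=\Theta+\begin{bmatrix}\frac1rR_1^{-1}&0\\0&\frac1{s'}R_2^{-1}\end{bmatrix}.
\end{equation}
Let $(x_0,y_0)$ minimize $\Lambda$, and let $(X,Y)\sim N((x_0,y_0),R)$, with density $n$ and marginal densities $n_1,n_2$. By \eqref{stat} there is a constant $C_0$ such that
$$e^{U(y)-V(x)}\gamma(x-y)=C_0\,n(x,y)\,n_1(x)^{-1/r}n_2(y)^{-1/s'} .$$
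Taking $e^Vf=n_1^{1/r}$ in \eqref{heat} and integrating against $n_2^{1/s'}$ gives $C_0\le C$. By duality, it now suffices to prove that for all $g\ge0$
\begin{equation}\label{goal}
\Big\|e^{-Sb(X)}\,\E\big[g(Y)e^{Mb(Y)}\,\big|\,X\big]\Big\|_{L^{r'}(\mathbb P)}\le\|g(Y)\|_{L^{s'}(\mathbb P)} .
\end{equation}

\emph{Step 2: the operator $M$.} Put $L=(I_d+\tau\nabla^2V)^{-1}$. Since $V$ is convex, $0\prec L\preceq I_d$. The first block row of $\Theta$ is $\frac1\tau[L^{-1},-I_d]$. By \eqref{stat}, the first block row of the identity $R^{-1}R=I_{2d}$ reads
$$R_{21}=L^{-1}R_1-\tfrac\tau{r'}I_d,\qquad R_2=\big(L^{-1}+\tfrac\tau rR_1^{-1}\big)R_{12}.$$
Substituting $R_{12}=R_{21}^T$, we get
$$LR_2L=R_1+\tau\big(\tfrac1r-\tfrac1{r'}\big)L-\tfrac{\tau^2}{rr'}LR_1^{-1}L\ \preceq\ R_1+\tau I_d .$$
We can thus define
\begin{equation}\label{defD}
W\sim N(0,D),\qquad D=R_1+\tau I_d-LR_2L,\qquad \ell(y)=x_0+L(y-y_0).
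\end{equation}
After translating $b$ and $g$, we may assume in \eqref{goal} that $x_0=y_0=0$.

\emph{Step 3: a quadratic inequality.} Write $Y=TX+Y^\perp$, where $Y^\perp$ is independent of $X$ and has covariance $\Gamma=R_2-TR_1T^T$. We claim that for all $\xi,\eta\in\R^d$
\begin{equation}\label{quad}
\Gamma[\xi]+r'R_1[T^T\xi-\eta]\le s'R_2[\xi-L\eta]+\tau|\eta|^2 .
\end{equation}
For fixed $v$, the nonnegative function $u\mapsto\Theta[(u,v)]$ is minimal at $u=Lv$, and its quadratic part is $\frac1\tau L^{-1}\succeq\frac1\tau I_d$. Together with \eqref{stat} this gives
$$\tfrac1\tau|u-Lv|^2\le\Theta[(u,v)]=\Gamma^{-1}[v-Tu]+\tfrac1{r'}R_1^{-1}[u]-\tfrac1{s'}R_2^{-1}[v].$$
The left side of \eqref{quad} therefore equals
\begin{align*}
&\max_{u,v}\Big\{2\xi\cdot v-2\eta\cdot u-\Gamma^{-1}[v-Tu]-\tfrac1{r'}R_1^{-1}[u]\Big\}\\
&\quad\le\max_{u,v}\Big\{2(\xi-L\eta)\cdot v-\tfrac1{s'}R_2^{-1}[v]+2\eta\cdot(Lv-u)-\tfrac1\tau|Lv-u|^2\Big\},
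\end{align*}
and the last maximum is the right side of \eqref{quad}.

\emph{Step 4: the flow.} Assume for now that $b$ and $\log g$ are smooth and bounded, with bounded derivatives of all orders. Let $Z\sim N(0,\tau I_d)$. For $t\in[0,1]$ define
\begin{align*}
a_t(z)&=\log\E\,(ge^{Mb})(z+\sqrt{1-t}\,Y^\perp),& c_t(z)&=\log\E\,e^{b(z+\sqrt{1-t}\,Z)},\\
\beta_t(z)&=\E\,c_t(z+\sqrt t\,W),& u_t(x,y)&=a_t(Tx+y)-\beta_t(x+Ly).
\end{align*}
With $\theta=s'/r'\le1$, set
$$\Psi_t(y)=\E\,e^{r'u_t(\sqrt{1-t}\,X,\,y)},\qquad \Phi(t)=\E\,\Psi_t(\sqrt t\,Y)^\theta .$$
All these functions are smooth and bounded with bounded derivatives, and $\Psi_t$ is bounded away from zero. We may thus differentiate under the expectations. We have $u_1(0,y)=\log g(y)$ and
$$u_0(x,0)=\log\E\big[g(Y)e^{Mb(Y)}\,\big|\,X=x\big]-Sb(x),$$
so \eqref{goal} is the inequality $\Phi(0)\le\Phi(1)$.

The heat equation gives
$$2\partial_ta_t=-\Delta_\Gamma a_t-\Gamma[\nabla a_t],\qquad
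2\partial_t\beta_t=\Delta_{D-\tau I_d}\beta_t-\tau\,\E|\nabla c_t(\cdot+\sqrt t\,W)|^2 .$$
Let $\cD=2\partial_t+\Delta^y_{R_2}-\Delta^x_{R_1}$. By the definitions of $\Gamma$ and $D$, all second derivatives cancel in $\cD u$. Put $\xi=\nabla a_t(Tx+y)$ and $\eta=\nabla\beta_t(x+Ly)$. Using Jensen's inequality for the term in $\nabla c_t$, we obtain
\begin{equation}\label{Du}
\cD u\ge\tau|\eta|^2-\Gamma[\xi],\qquad\nabla_xu=T^T\xi-\eta,\qquad\nabla_yu=\xi-L\eta .
\end{equation}
In the next formulas $u$ and its derivatives are evaluated at $(\sqrt{1-t}\,X,y)$. We have
$$(2\partial_t+\Delta_{R_2})\Psi=r'\,\E\Big[e^{r'u}\big(\cD u+r'R_2[\nabla_yu]-r'R_1[\nabla_xu]\big)\Big],$$
and the Cauchy--Schwarz inequality gives $R_2[\nabla\Psi]/\Psi\le r'^2\,\E\big[e^{r'u}R_2[\nabla_yu]\big]$. Since $\theta\le1$,
\begin{align*}
(2\partial_t+\Delta_{R_2})\Psi^\theta&=\theta\Psi^{\theta-1}\Big\{(2\partial_t+\Delta_{R_2})\Psi-(1-\theta)\frac{R_2[\nabla\Psi]}\Psi\Big\}\\
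&\ge s'\Psi^{\theta-1}\,\E\Big[e^{r'u}\big(\cD u+s'R_2[\nabla_yu]-r'R_1[\nabla_xu]\big)\Big].
\end{align*}
This is nonnegative by \eqref{quad} and \eqref{Du}. Its expectation at $y=\sqrt t\,Y$ is at most $2\Phi'(t)$, so $\Phi$ is nondecreasing and \eqref{goal} holds.

\emph{Step 5: approximation.} The functions $\delta+g_0$, with $\delta>0$ and $0\le g_0\in C_c^\infty$, are dense in the positive cone of $L^{s'}(n_2)$. By Fatou's lemma, \eqref{goal} extends to all $g\ge0$. For $b\in\cB$, cutting off and mollifying gives $b_m\in C_c^\infty$ with $b_m\to b$ pointwise, $|b_m|\le|b|+1$ and $b_m\le b^++1$. By dominated convergence, $Mb_m\to Mb$ everywhere and $Sb_m\to Sb$ wherever $Sb$ is finite. Elsewhere $e^{-Sb}=0$. Another application of Fatou's lemma completes the proof.
\end{pf}

We also need to compare the entropies of the two marginals of a plan. Let $(X,Y)\sim\pi_{P,b}$ and suppose that $F=(e^{-Sb}P)*\gamma$ is finite everywhere. Then $e^{|y|^2/2\tau}F(y)$ is a Laplace transform, so $F$ is smooth and
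\begin{equation}\label{tweedie}
\tau\nabla\log F(y)=\E[X|Y=y]-y,\qquad \tau^2\nabla^2\log F(y)=\Cov(X|Y=y)-\tau I_d .
\end{equation}
Chewi and Pooladian \cite{CP} combined these identities with covariance inequalities for the two conditional laws. We use entropy inequalities in the same way.

The Fisher matrix of a smooth positive density $q$ is $J=\int\nabla\log q\,(\nabla\log q)^Tq$. If $J$ and the second moment are finite, Stam's inequality \cite{Stam,DCT} states that
\begin{equation}\label{stam}
\cN(q)\ge(\det J)^{-1/d}\ge d/\Tr J .
\end{equation}
The extreme terms are equal only for Gaussian laws with scalar covariance \cite{Carlen}.

\begin{Proposition}\label{entropies}
Let $(X,Y)\sim\pi_{P,b}$ have finite second moment, with $b$ smooth, $F$ finite and $K(\pi_{P,b}|R_P)<\infty$. Assume that the law $Q$ of $Y$ has finite entropy and finite Fisher matrix $J$, and put $A=\frac1\tau\E\Cov(X|Y)$. Then
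$$\cN(P)\le\cN(Q)\,\big(\det A\,\det(A+\tau J)\big)^{1/d}.$$
If equality holds and $\cN(P)>0$, the law of $X$ given $Y$ is a.s.\ Gaussian with covariance $\tau A$.
\end{Proposition}

\begin{pf}
We may assume that $h(P)$ is finite. Then $h(P)-h(Q)=h(X|Y)-h(Y|X)$, and all four terms are finite. Gaussian laws maximize entropy for a given covariance, and $\log\det$ is strictly concave. Hence
$$h(X|Y)\le\tfrac12\log\det(2\pi e\,\tau A),$$
with equality only in the stated case. Let $q=e^bF$ be the density of $Q$. By \eqref{tweedie}, the logarithmic gradient of the density of $Y$ given $X=x$ is
$$\tfrac1\tau(x-y)+\nabla b(y)=\tfrac1\tau\big(x-\E[X|Y=y]\big)+\nabla\log q(y).$$
The two terms on the right are orthogonal under $\pi_{P,b}$. The average Fisher matrix of these conditional laws is therefore $\frac1\tau A+J$. By \eqref{stam} and Jensen's inequality,
$$h(Y|X)\ge\tfrac12\log\det\big(2\pi e\,(\tfrac1\tau A+J)^{-1}\big).$$
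Subtracting the two bounds gives the result.
\end{pf}

\section{Regularized barycenters.}

From now on $P_1,\dots,P_k$ are arbitrary probabilities with finite second moment. In view of \eqref{KL}, we minimize
\begin{equation}\label{obj}
\sum_{i=1}^k\lambda_iK(\pi_i|R_{P_i})
\end{equation}
over plans $\pi_i$ with first marginals $P_i$ and a common second marginal. That marginal is the $\varepsilon$-regularized barycenter $Q$. For inputs of finite entropy this is the definition in \cite{dBL}.

We start with the optimality conditions. They are well known on finite and on compact spaces \cite{BCCNP,Chizat}, and we include a proof for $\R^d$.

\begin{Proposition}\label{structure}
The minimizer $(\pi_i)$ of \eqref{obj} exists and is unique, and $Q$ has finite second moment and finite entropy. There are smooth $b_i\in\cB$ such that $\pi_i=\pi_{P_i,b_i}$, and the density $q$ of $Q$ satisfies
\begin{equation}\label{geo}
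\sum_i\lambda_ib_i=0,\qquad q=\prod_iF_i^{\lambda_i},\qquad F_i=(e^{-Sb_i}P_i)*\gamma<\infty .
\end{equation}
The functions $\nabla b_i$ and $\nabla\log q$ belong to $L^2(Q)$. If $(X_i,Y)\sim\pi_i$, $A_i=\frac1\tau\E\Cov(X_i|Y)$ and $J$ is the Fisher matrix of $Q$, then
\begin{equation}\label{moments}
\sum_i\lambda_i\E[X_i|Y]=Y+\tau\nabla\log q(Y),\qquad\sum_i\lambda_iA_i+\tau J=I_d .
\end{equation}
\end{Proposition}

\begin{pf}
The functional is finite at $\pi_i=P_i\otimes\gamma$, is strictly convex, and has weakly compact sublevel sets. The constraints are linear and weakly closed. So there is a unique minimizer. Since $K(\pi_1|R_{P_1})<\infty$, we have $\int|x-y|^2d\pi_1<\infty$ and $K(Q|P_1*\gamma)<\infty$. Thus $Q$ has finite second moment and finite entropy.

On $\Pi(P_i,Q)$, the functional $K(\pi|R_{P_i})$ differs by a constant from $\frac1\varepsilon\int|x-y|^2d\pi+K(\pi|P_i\otimes Q)$. The cost is integrable for $P_i\otimes Q$, so the minimizer of the latter has a density $e^{\varphi(x)+\psi(y)-|x-y|^2/\varepsilon}$ with respect to $P_i\otimes Q$, with $\varphi,\psi$ real valued \cite[Theorem 4.2]{Nutz}. Hence $d\pi_i/dR_{P_i}=e^{\varphi_i(x)}w_i(y)$, where $w_i>0$ exactly on $\{q>0\}$.

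Let $\mu_i$ be $P_i$ conditioned on a bounded set of positive probability on which $\varphi_i$ is bounded. If $\int\zeta=0$, the measures $\pi_i+t\,\mu_i\otimes\zeta(y)dy$ satisfy the marginal constraints. First take $\zeta$ bounded and supported in a bounded set $E$, of positive measure, on which all the $\log w_i$ are bounded. Differentiating at $t=0$ gives $\int\zeta\sum_i\lambda_i\log w_i=0$. So $\prod_iw_i^{\lambda_i}$ is a.e.\ constant on $\{q>0\}$, and we normalize the constant to be one. Next suppose that $\{q=0\}$ contains a bounded set $E'$ of positive measure. The choice $\zeta=1_{E'}/|E'|-1_E/|E|$ changes \eqref{obj} by $t\log t+O(t)$, which is negative for small $t>0$. Therefore $q>0$ a.e.

Put $F_i=(e^{\varphi_i}P_i)*\gamma$. Then $q=w_iF_i$ a.e. The Laplace transform $e^{|y|^2/2\tau}F_i$ is finite a.e., hence everywhere, and it is smooth and log-convex. We may thus take $q=\prod_iF_i^{\lambda_i}$ and $b_i=\log(q/F_i)$. The first marginal constraint gives $\varphi_i=-Sb_i$ $P_i$-a.e.

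Since $\log q+|y|^2/2\tau$ is convex,
$$q(z)\ge q(y)\exp\big(\nabla\log q(y)\cdot(z-y)-|z-y|^2/2\tau\big).$$
Integration in $z$ shows that $q\le(2\pi\tau)^{-d/2}$. Each $\log F_i$ is bounded below by $-c(1+|y|^2)$, and their weighted sum $\log q$ is bounded above. So each $\log F_i$, and each $b_i$, is in $\cB$.

Finally, \eqref{tweedie} shows that $\nabla\log F_i\in L^2(Q)$ and $\nabla^2\log F_i\in L^1(Q)$. The same holds for $\log q$ and the $b_i$, which justifies the integration by parts $J=-\int\nabla^2\log q\,dQ$. Averaging \eqref{tweedie} over $i$ gives \eqref{moments}.
\end{pf}

We come to the main result. The potentials $b_i$ are unknown, but their weighted sum vanishes. Any linear function of them can therefore be inserted in \eqref{geo} at no cost, and this is what Theorem \ref{key} requires.

\begin{Theorem}\label{main}
Let $1\le r\le s\le\infty$, and let $U,V$ be polynomials of degree at most two, with $V$ convex. Assume that $\|e^U(f*\gamma)\|_s\le C\|e^Vf\|_r$ for all $f\ge0$. If $P_1,\dots,P_k$ have densities $p_1,\dots,p_k$, then the density of their $\varepsilon$-regularized barycenter satisfies
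$$\|e^Uq\|_s\le C\prod_{i=1}^k\|e^Vp_i\|_r^{\lambda_i}.$$
For $r=1$ no densities are needed, and $\|e^Vp_i\|_1$ is read as $\int e^VdP_i$.
\end{Theorem}

\begin{pf}
We prove that, for all $b_i\in\cB$ with $\sum_i\lambda_ib_i=0$ and all $f_i\ge0$,
\begin{equation}\label{multi}
\Big\|e^U\prod_i\big((f_ie^{-Sb_i})*\gamma\big)^{\lambda_i}\Big\|_s\le C\prod_i\|e^Vf_i\|_r^{\lambda_i}.
\end{equation}
By \eqref{geo}, the theorem is the case $f_i=p_i$.

The hypothesis bounds the integrals of $e^{-\Lambda}$ over products of two unit balls, uniformly in their centers. This forces $\Theta\succeq0$. Replacing $U$ by $U-\delta|y|^2$ preserves the hypothesis and makes $\Theta$ positive definite, because its upper left block is positive definite. By monotone convergence as $\delta\downarrow0$, we may assume that $\Theta\succ0$.

Let $1<r\le s<\infty$, and take $M$ from Theorem \ref{key}. Since $\sum_i\lambda_iMb_i=0$, the function on the left of \eqref{multi} equals
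$$\prod_i\Big(e^{U+Mb_i}\big((f_ie^{-Sb_i})*\gamma\big)\Big)^{\lambda_i}.$$
H\"older's inequality and Theorem \ref{key} give \eqref{multi}.

Suppose now that $r=1$ or $s=\infty$. The kernel $e^{-\Lambda}$ is square integrable, so \eqref{heat} holds for the exponents $(2,2)$ with some constant $C'$. For $0<t<1$ define $(1/r_t,1/s_t)=(1-t)(1/r,1/s)+t(1/2,1/2)$. Then $1<r_t\le s_t<\infty$. By the Riesz--Thorin theorem and the previous case, \eqref{multi} holds for $(r_t,s_t)$ with constant $C^{1-t}C'^t$. Letting $t\to0$ proves \eqref{multi} for bounded, compactly supported $f_i$. Monotone convergence gives the general case.

It remains to allow measures in place of the $f_i$ when $r=1$. If the $b_i$ are bounded, the $Sb_i$ are continuous, and it is enough to truncate the measures, mollify them and use Fatou's lemma. In general, apply this to $\chi_mb_i$, where the $\chi_m$ are continuous cutoffs increasing to one, and pass to the limit as in Step 5 of the proof of Theorem \ref{key}.
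\end{pf}

If all the $P_i$ are equal to $P$, then $Q=P*\gamma$. The best constants for the barycenter and for the convolution are therefore \emph{equal}, whatever $k$ and the weights may be. We record three instances, in which $G_\tau$ denotes $G*N(0,\tau I_d)$.

\begin{Corollary}\label{cor}
\begin{enumerate}
\item[(i)] Let $1\le r\le s\le\infty$ and $\frac1r+\frac1p=1+\frac1s$. Put $B_m=(m^{1/m}/m'^{1/m'})^{1/2}$, with $B_1=B_\infty=1$. Then
$$\|q\|_s\le(B_rB_pB_{s'})^d\,\|\gamma\|_p\prod_i\|p_i\|_r^{\lambda_i}.$$
For $1<r<s<\infty$, equality holds when all the $P_i$ equal $N(0,\frac{p'}{r'}\tau I_d)$.
\item[(ii)] Let $G$ be a nondegenerate Gaussian law whose covariance has largest eigenvalue $\sigma$. If $1<r<\infty$ and $s-1=(r-1)(1+\frac\varepsilon{2\sigma})$, then
$$\Big\|\frac{dQ}{dG_\tau}\Big\|_{L^s(G_\tau)}\le\prod_i\Big\|\frac{dP_i}{dG}\Big\|_{L^r(G)}^{\lambda_i}.$$
\item[(iii)] For all inputs and all $v\in\R^d$,
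$$\log\int e^{v\cdot y}dQ(y)\le\sum_i\lambda_i\log\int e^{v\cdot x}dP_i(x)+\tfrac\varepsilon4|v|^2 .$$
\end{enumerate}
\end{Corollary}

\begin{pf}
For (i) take $U=V=0$. The hypothesis of Theorem \ref{main} is the sharp Young inequality \cite{Beckner,BL}, which is an equality for the stated Gaussian. For (ii) take $e^V=g^{-1/r'}$ and $e^U=(g*\gamma)^{-1/s'}$, where $g$ is the density of $G$. The hypothesis, with $C=1$, is Nelson's theorem \cite{Nelson} for the Gaussian pair of law $R_G$, whose squared maximal correlation is $\sigma/(\sigma+\tau)$. For (iii) take $r=s=1$, $V(x)=v\cdot x$ and $U(y)=v\cdot y$.
\end{pf}

\begin{Remark}\label{shift}
{\rm Expanding the quadratic cost shows that translating each $P_i$ by $m_i$ translates $Q$ by $\sum_i\lambda_im_i$. It follows that, for $k\ge2$, the convexity of $V$ is necessary in Theorem \ref{main}. Indeed, if $V$ is strictly concave in some direction, we can move bounded, compactly supported densities apart along that direction while keeping $Q$ fixed. The right side then tends to zero.}
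\end{Remark}

At the level of Shannon entropy we can say more, and account exactly for inputs of different sizes. This is where equation \eqref{matrix} reappears.

\begin{Theorem}\label{EPI}
The $\varepsilon$-regularized barycenter satisfies
\begin{equation}\label{epi}
\cN(Q)\ge\sum_{i=1}^k\lambda_i\sqrt{\cN(Q)\,\cN(P_i)+(\tfrac\varepsilon4)^2}+\tfrac\varepsilon4 .
\end{equation}
Equivalently, $\cN(Q)$ is at least the unique positive number that makes \eqref{epi} an equality. In particular,
\begin{equation}\label{BM}
\cN(Q)\ge\Big(\sum_i\lambda_i\sqrt{\cN(P_i)}\Big)^2+\tfrac\varepsilon2 .
\end{equation}
If all the $\cN(P_i)$ are positive, equality holds in \eqref{epi} if and only if every $P_i$ is Gaussian with scalar covariance.
\end{Theorem}

\begin{pf}
Write $\nu=\cN(Q)$, $\nu_i=\cN(P_i)$, $a_i=\frac1d\Tr A_i$ and $j=\frac1d\Tr J$. Proposition \ref{entropies} and the arithmetic--geometric mean inequality give $\nu_i/\nu\le a_i(a_i+\tau j)$, that is,
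$$\sqrt{\nu_i/\nu+(\tau j/2)^2}\le a_i+\tau j/2 .$$
By \eqref{moments}, $\sum_i\lambda_ia_i=1-\tau j$. Hence
$$\sum_i\lambda_i\sqrt{\nu_i/\nu+(\tau j/2)^2}+\tau j/2\le1 .$$
The left side is strictly increasing in $j$, and $j\ge1/\nu$ by \eqref{stam}. Replacing $j$ by $1/\nu$ and multiplying by $\nu$ gives \eqref{epi}. After this replacement the left side decreases strictly from $\infty$ to $0$ as a function of $\nu$, which gives the equivalent form. By Minkowski's inequality, \eqref{epi} implies $(\nu-\frac\tau2)^2\ge\nu(\sum_i\lambda_i\sqrt{\nu_i})^2+\frac{\tau^2}4$, which is \eqref{BM}.

Suppose that equality holds and all $\nu_i>0$. Then $j=1/\nu$, so $Q$ is Gaussian with scalar covariance. Moreover $A_i=a_iI_d$, and the law of $X_i$ given $Y$ is Gaussian with covariance $\tau a_iI_d$. By \eqref{tweedie}, the map $y\mapsto\E[X_i|Y=y]$ has constant derivative $a_iI_d$. So $X_i$ is Gaussian with scalar covariance. The converse is \eqref{matrix}, that is, \cite[Theorem 3.2]{dBL}.
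\end{pf}

Thus, among inputs with prescribed entropies, isotropic Gaussians give the barycenter of least entropy. For $k=1$, \eqref{BM} is Shannon's entropy power inequality with one Gaussian summand. For $\varepsilon=0$ it is the entropic Brunn--Minkowski inequality for Wasserstein barycenters. Other links between these two inequalities go through Young's inequality \cite{DCT} or through couplings with bounded mutual information \cite{ArC}.

\begin{Remark}
{\rm The full matrix equation is present for arbitrary inputs. Put $\Sigma=J^{-1}$ and $\Sigma_i=A_i\Sigma A_i+\frac\varepsilon2A_i$. The latter relation is the Riccati equation solved in \cite[Proposition 2.1]{dBL}. Substituting its solution in the second identity of \eqref{moments} gives exactly \eqref{matrix}.}
\end{Remark}

We next compare $Q$ with the Gaussian smoothing of a template that need not be Gaussian. The R\'enyi divergence of order $r\in(1,\infty]$ is $D_r(P|G)=r'\log\|dP/dG\|_{L^r(G)}$, and $D_1=K$. A law $\mu$ is $\kappa$-log-concave if its density times $e^{\kappa|x|^2/2}$ is log-concave. For $\kappa>0$ such a law satisfies the Talagrand and logarithmic Sobolev inequalities (see \cite{BGL}), which give
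\begin{equation}\label{TL}
\frac\kappa2\Big|\int x\,d\rho-\int x\,d\mu\Big|^2\le K(\rho|\mu)\le\frac1{2\kappa}\int\Big|\nabla\log\frac{d\rho}{d\mu}\Big|^2d\rho .
\end{equation}
Its convolution with $\gamma$ is $\frac\kappa{1+\kappa\tau}$-log-concave. For $k=1$, the next result is the data processing inequality and its known strengthening along the heat flow \cite{CCSW}.

\begin{Theorem}\label{DPI}
If $G$ has a log-concave density, then for every $r\in[1,\infty]$
$$D_r(Q|G_\tau)\le\sum_i\lambda_iD_r(P_i|G).$$
If $G$ is $\kappa$-log-concave, $\kappa\ge0$, then
$$K(Q|G_\tau)\le\frac1{1+\kappa\varepsilon/2}\sum_i\lambda_iK(P_i|G).$$
\end{Theorem}

\begin{pf}
We may assume that the right sides are finite. Let $g$ be the density of $G$, $g_\tau=g*\gamma$ and $f_i=dP_i/dG$. For points $x_i$ put $\bar x=\sum_i\lambda_ix_i$ and $v=\frac1{2\tau}\sum_i\lambda_i|x_i-\bar x|^2$. Then $\prod_i\gamma(y-x_i)^{\lambda_i}=e^{-v}\gamma(y-\bar x)$. Since $\sum_i\lambda_ib_i=0$, H\"older's inequality gives $\sum_i\lambda_iSb_i(x_i)\ge-v$. Therefore
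$$\prod_i\big(g(x_i)e^{-Sb_i(x_i)}\gamma(y-x_i)\big)^{\lambda_i}\le g(\bar x)\gamma(y-\bar x),$$
and the Pr\'ekopa--Leindler inequality yields
$$\prod_i\big((ge^{-Sb_i})*\gamma\big)^{\lambda_i}\le g_\tau .$$
With \eqref{geo}, this proves the case $r=\infty$. For $1<r<\infty$, apply H\"older's inequality in each $F_i$, then the last display, and then $\sum_i\lambda_ib_i=0$. This gives
$$q^rg_\tau^{1-r}\le\prod_i\Big(e^{b_i}\big((f_i^rg\,e^{-Sb_i})*\gamma\big)\Big)^{\lambda_i}.$$
The function in the $i$th parenthesis has integral $\int f_i^rdG$. One more use of H\"older's inequality proves the claim.

It remains to prove the second statement, which contains the case $r=1$. Let $\pi_i^y$ and $G^y$ be the conditional laws of $x$ given $y$ under $\pi_i$ and $R_G$. Computing $K(\pi_i|R_G)$ by the chain rule in both orders, we get
$$K(P_i|G)+K(\pi_i|R_{P_i})=K(Q|G_\tau)+\int K(\pi_i^y|G^y)\,dQ(y).$$
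The upper bound in \eqref{TL}, applied to $N(x,\tau I_d)$, gives $K(\pi_i|R_{P_i})\le\frac\tau2\int|\nabla b_i|^2dQ$. The law $G^y$ is $(\kappa+\frac1\tau)$-log-concave. Put $\xi=\nabla\log(q/g_\tau)$. By \eqref{tweedie}, the means of $\pi_i^y$ and $G^y$ differ by $\tau(\xi-\nabla b_i)(y)$. The lower bound in \eqref{TL} now gives
$$K(P_i|G)\ge K(Q|G_\tau)+\frac\tau2\int\Big((1+\kappa\tau)|\xi-\nabla b_i|^2-|\nabla b_i|^2\Big)dQ .$$
We average over $i$ and use $\sum_i\lambda_i\nabla b_i=0$ to obtain
$$\sum_i\lambda_iK(P_i|G)\ge K(Q|G_\tau)+\frac\tau2(1+\kappa\tau)\int|\xi|^2dQ .$$
The last term is at least $\kappa\tau K(Q|G_\tau)$, by \eqref{TL} for $G_\tau$.
\end{pf}

For $\kappa>0$ the constant is attained when $G=N(0,\kappa^{-1}I_d)$ and all the $P_i$ equal the same translate of $G$. By Remark \ref{shift}, each $P_i$ may also be compared with its own translate of $G$, and $Q$ with the average translate of $G_\tau$. So, in an approximate location model with a log-concave template, the barycenter recovers the smoothed template. Its error is at most the average misspecification of the inputs, with no factor depending on $d$ or $1/\varepsilon$.

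Our last result shows that the preceding theorems cannot be explained by writing $Q$ as a convolution. We write $\Var$ for the trace of the covariance matrix.

\begin{Proposition}\label{limits}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(i)] The regularized barycenter of $\delta_0$ and $\frac12(\delta_{-1}+\delta_1)$, with equal weights, is not the convolution of a probability with a nondegenerate Gaussian law.
\item[(ii)] If $Q_0$ is a Wasserstein barycenter of the $P_i$, then $\Var(Q)\le\Var(Q_0)+d\varepsilon$. There is no lower bound: $\Var(Q)-\Var(Q_0)$ takes arbitrarily large negative values, already for two finitely supported laws on $\R^6$ with equal weights.
\end{enumerate}
\end{Proposition}

\begin{pf}
(i) By \eqref{geo}, $q(y)^2=e^{-y^2/\tau}(c_1e^{y/\tau}+c_2e^{-y/\tau})$ with $c_1,c_2>0$. This entire function has simple complex zeros, so $q$ has no entire extension. Every Gaussian convolution has one.

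(ii) By \eqref{moments} and integration by parts, $\E Y=\sum_i\lambda_i\E X_i$ and $\sum_i\lambda_i\E X_i\cdot Y=\E|Y|^2-d\tau$. The same identities hold for $Q_0$ with $\tau=0$, since $Y=\sum_i\lambda_iX_i$ under any gluing of its optimal plans. Expanding the squares gives
$$\Var(Q)-\Var(Q_0)=d\varepsilon-\mathcal E,\qquad\mathcal E=\sum_i\lambda_i\big(\E|X_i-Y|^2-\mathcal W_2^2(P_i,Q_0)\big)\ge0 .$$
It remains to make $\mathcal E$ larger than a given $m\ge1$.

Split $\R^6$ into two blocks of size three, labelled $0$ and $1$. For $e\in\{0,1\}$ and $a\in\{1,\dots,n\}$, let $x_{e,a}$ equal $(a,a^2,1)$ in block $e$ and zero in the other block. Let $z_{e,a}$ equal $4m(2a,0,0)$ in block $e$ and $4m(0,1,a^2-1)$ in the other block. Take $P_1$ uniform on the $x_{e,a}$ and $P_2$ uniform on the $z_{e,a}$. Then
$$\omega:=4m(a^2+a'^2)-x_{e,a}\cdot z_{e',a'}=\begin{cases}4m(a-a')^2&\text{if }e=e',\\4m&\text{if }e\ne e'.\end{cases}$$
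So the unique optimal coupling of $P_1$ and $P_2$ matches equal labels. For any admissible plans, glued into a triple $(X_1,X_2,Y)$, put $\bar X=\frac12(X_1+X_2)$. Their excess cost is
$$\mathcal E=\E|Y-\bar X|^2+\tfrac12\E\,\omega .$$
Up to a term that does not depend on the plans, \eqref{obj} equals
$$\mathcal F=\mathcal E/\varepsilon-\tfrac12\big(h(Y|X_1)+h(Y|X_2)\big).$$
Below, $c$ denotes constants that depend only on $m$ and $\varepsilon$.

If $\mathcal E\le m$, the labels of $X_1$ and $X_2$ differ with probability at most $\frac12$. By Fano's inequality,
$$h(Y|X_i)\le h(Y-\bar X)+\log2+\tfrac12\log(2n)\le\tfrac12\log n+c,$$
and so $\mathcal F\ge-\frac12\log n-c$. Consider instead independent uniform $e,a,a'$, with $e'=1-e$, and let $Y=\bar X+Z$ with an independent $Z\sim N(0,\tau I_d)$. Then $\mathcal E=6\tau+2m$. Given $X_i$, the vector $\bar X$ is uniform on $n$ points at mutual distance at least $\frac12$. The conditional density of $Y$ is thus at most $c/n$, and $\mathcal F\le-\log n+c$. For large $n$, the minimizer must therefore have $\mathcal E>m$.
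\end{pf}

\end{document}
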